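# How the classical asymptotics fail in the autoregressive process driven by a stationary Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stable autoregressive process started at zero and driven by a nondegenerate stationary Gaussian noise of known law. Soltane obtained local asymptotic normality (LAN), a quadratic strong law and a law of the iterated logarithm when the partial autocorrelations of the noise satisfy $\beta_n^2=O(n^{-\alpha})$ with $\alpha>1$. We show that $\beta_n^2=o(1/n)$ is enough, and we determine, for the process of order one, what can happen beyond this threshold. Three subsets of $(-1,1)$ are the sets of parameters where these three properties hold, for some noise, if and only if they are increasing, the first two are $F_{\sigma\delta}$ and the third is $G_\delta$. For instance, the model can be LAN exactly at the rational parameters. Still for order one, we find all families of limit laws of the maximum likelihood estimator at rate $\sqrt n$, and all finite exponents of the optimal rate as functions of the parameter. These exponents are $\max(1,h)/2$, with $h$ nonnegative and harmonic in the unit disc. Every case occurs with $\beta_n^2=O(1/n)$.

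## 1. Introduction.

In a stable autoregression driven by Gaussian white noise, the maximum likelihood estimator (MLE) is asymptotically normal at rate $\sqrt n$. Brouste, Cai and Kleptsyna [2] proved that this remains true, with the same variance, for every regular stationary Gaussian noise. Such a noise has a square summable partial autocorrelation function (PACF) $(\beta_n)$. Soltane [13] deduced the LAN property. Assuming $\beta_n^2=O(n^{-\alpha})$ for some $\alpha>1$, the same paper proves a quadratic strong law (QSL) and a law of the iterated logarithm (LIL), and asks whether the assumption on the rate can be removed. To our knowledge, these are the weakest published conditions for the three properties in this model.

A noise whose PACF is not square summable is deterministic in the sense of prediction theory. The prediction errors of such noises have been studied since Rosenblatt [9]; see the survey [1]. Here we study their effect on estimation.

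As in [2, 13], the observed process is
$$X_n=\sum_{i=1}^p\theta_iX_{n-i}+\xi_n\quad(n\ge0),\qquad X_{-1}=\dots=X_{-p}=0. \tag{1.1}$$
The initial condition matters. The process differs from the stationary solution by a transient. When the noise is predictable enough, this transient carries a random amount of information of order $n$ or more.

The three properties survive when $\beta_n^2=o(1/n)$. Our main result, Theorem 3.1, shows that for $p=1$ and $\beta_n^2=O(1/n)$ they can hold on any parameter sets compatible with the implications LAN $\Rightarrow$ QSL $\Rightarrow$ LIL and with the Borel classes given in the abstract. Theorems 3.2 and 3.3 classify the limit laws and the rate exponents for $p=1$, with a matching minimax lower bound on the rate. The method is to express the size of the transient through a Christoffel–Darboux kernel, and then to steer this kernel along a prescribed path of functions by choosing the PACF block by block.

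Section 2 presents the model, Section 3 the results and Section 4 some concluding remarks. Auxiliary results are collected in Section 5, and the main results are proved in Section 6.

## 2. Preliminaries.

### 2.1. Model and assumptions.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\top$ for transposition and $\Rightarrow$ for convergence in law. The letters $c,C$ denote positive constants independent of $n$.

A *noise* is a centered stationary Gaussian sequence $(\xi_n)_{n\in\mathbb Z}$ of variance one whose spectral measure $\mu$, on the unit circle $\mathbb T$, is known and has infinite support. The last condition means that all its finite covariance matrices are invertible. By Verblunsky's theorem [11, Chapter 1], every sequence $(\beta_n)_{n\ge1}$ in $(-1,1)$ is the PACF of a noise.

Let $A$ be the companion matrix with first row $\theta^\top$, let $b=(1,0,\dots,0)^\top$ and let $Y_n=(X_n,\dots,X_{n-p+1})^\top$. Then $Y_n=AY_{n-1}+b\xi_n$. The hypotheses of [13] are:

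- $(H_1)$ the spectral radius $\rho(A)$ is less than $1$;
- $(H_2)$ the covariances of the noise are $O(n^{-a})$ for some $a>0$;
- $(H_3)$ $\beta_n^2=O(n^{-\alpha})$ for some $\alpha>1$.

We assume only $(H_1)$. The vectors $b,Ab,\dots,A^{p-1}b$ form a basis, so
$$I=I(\theta)=\sum_{j\ge0}A^jbb^\top(A^\top)^j$$
is positive definite. For $p=1$, $I(\theta)=1/(1-\theta^2)$.

### 2.2. Model transformation.

We identify $\xi_k$ with $z^k\in L^2(\mu)$. Let $\Phi_n$ be the monic orthogonal polynomials of $\mu$, which have real coefficients, and put
$$\Phi_n^*(z)=z^n\Phi_n(1/z),\qquad \sigma_n^2=\prod_{i=1}^n(1-\beta_i^2),\qquad \varphi_n=\Phi_n/\sigma_n,\qquad \varphi_n^*=\Phi_n^*/\sigma_n .$$
The $\varphi_n$ are orthonormal. The Durbin–Levinson algorithm reads
$$\Phi_n=z\Phi_{n-1}-\beta_n\Phi_{n-1}^*,\qquad \Phi_n^*=\Phi_{n-1}^*-\beta_nz\Phi_{n-1}. \tag{2.1}$$
For $|z|<1$ one has $|\varphi_n(z)|\le|\varphi_n^*(z)|$, and the Christoffel–Darboux formula [11, Section 2.2] states that
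$$k_{n+1}(z):=\sum_{j=0}^{n}|\varphi_j(z)|^2=\frac{|\varphi_n^*(z)|^2-|z|^2|\varphi_n(z)|^2}{1-|z|^2}. \tag{2.2}$$
In particular,
$$1-|z|^2\le(1-|z|^2)\,k_{n+1}(z)\le|\varphi_n^*(z)|^2\le k_{n+1}(z). \tag{2.3}$$

Writing $\varphi_k(z)=\sum_jc_{kj}z^j$, set
$$\varepsilon_k=\sum_jc_{kj}\xi_j,\qquad x_k=\sum_jc_{kj}Y_{j-1}.$$
The $\varepsilon_k$ are independent standard normal variables, and $x_k$ is a linear function of $\varepsilon_0,\dots,\varepsilon_{k-1}$.

### 2.3. Construction of the MLE and the three classical properties.

Let $\mathcal L_n$ be the likelihood of $(X_0,\dots,X_{n-1})$. Since $\sum_jc_{kj}X_j=\theta^\top x_k+\varepsilon_k$,
$$\log\frac{\mathcal L_n(\theta+u)}{\mathcal L_n(\theta)}=u^\top M_n-\frac12u^\top\langle M\rangle_nu,\qquad M_n=\sum_{k<n}x_k\varepsilon_k,\quad \langle M\rangle_n=\sum_{k<n}x_kx_k^\top. \tag{2.4}$$
For $n>p$ the matrix $\langle M\rangle_n$ is invertible when $X_0\ne0$, and the MLE satisfies $\widehat\theta_n-\theta=\langle M\rangle_n^{-1}M_n$. We study the following properties under $\mathbb P_\theta$.

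**(LAN)** There are invertible deterministic matrices $\Psi_n\to0$, a positive definite deterministic matrix $J$ and random vectors $N_n\Rightarrow\mathcal N(0,J)$ such that, for every $u$,
$$\log\frac{\mathcal L_n(\theta+\Psi_nu)}{\mathcal L_n(\theta)}=u^\top N_n-\frac12u^\top Ju+o_{\mathbb P}(1).$$

**(QSL)** Almost surely,
$$\frac1{\log n}\sum_{p<k\le n}(\widehat\theta_k-\theta)(\widehat\theta_k-\theta)^\top\longrightarrow I(\theta)^{-1}.$$

**(LIL)** For every $v\in\mathbb R^p$, almost surely,
$$\limsup_{n\to\infty}d_n\,v^\top(\widehat\theta_n-\theta)=(v^\top I(\theta)^{-1}v)^{1/2},\qquad d_n=\Big(\frac n{2\log\log n}\Big)^{1/2}.$$

Any rate $\Psi_n$ is allowed in (LAN), so a failure of LAN cannot be repaired by another normalization.

## 3. Main results.

### 3.1. The sets on which the classical properties hold.

We begin with the range in which the results of [13] extend. Put
$$K_n=\sum_{k<n}\varphi_k(A)bb^\top\varphi_k(A)^\top.$$
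For $p=1$, $K_n=k_n(\theta)$.

**Proposition 3.1.** *Let $p\ge1$. For any noise, LAN holds at $\theta$ if and only if $K_n/n\to0$. In that case it holds with $\Psi_n=n^{-1/2}Id_p$ and $J=I(\theta)$, and the QSL and the LIL hold as well. This is so at every stable $\theta$ if $\sigma_n=n^{-o(1)}$, in particular if $\sum\beta_n^2<\infty$ or if $\beta_n^2=o(1/n)$.*

*Proof.* See Section 6.1. ∎

For $p=1$ and a given noise, let $E_{\rm LAN},E_{\rm QSL},E_{\rm LIL}$ be the sets of $\theta\in(-1,1)$ at which the three properties hold. Recall that a $G_\delta$ set is a countable intersection of open sets, and that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

**Theorem 3.1.** *Let $p=1$. For subsets $E_1,E_2,E_3$ of $(-1,1)$, the following are equivalent.*

1. *Some noise has $(E_{\rm LAN},E_{\rm QSL},E_{\rm LIL})=(E_1,E_2,E_3)$.*
2. *Some noise with $\beta_n^2=O(1/n)$ has this property.*
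3. *$E_1\subset E_2\subset E_3$, the sets $E_1,E_2$ are $F_{\sigma\delta}$, and $E_3$ is $G_\delta$.*

*Proof.* See Section 6.2. ∎

**Remark 3.1.** At the endpoint $\alpha=1$ of $(H_3)$, the three properties can therefore hold nowhere, or everywhere except at one point, or exactly at the irrationals. LAN and the QSL can hold exactly at the rationals, whereas the LIL cannot. Both almost sure laws can hold everywhere while LAN holds nowhere.

**Remark 3.2.** The same noises give examples of every order. If $A$ has simple real eigenvalues $\lambda_1,\dots,\lambda_p$, then $b$ has a nonzero component on each eigenvector. So $\operatorname{tr}K_n$ is of the same order as $\sum_ik_n(\lambda_i)$, and LAN holds at $\theta$ if and only if every $\lambda_i$ lies in $E_1$.

### 3.2. Limit laws and rates of convergence.

In this subsection $p=1$. Let $N,Z$ be independent standard normal variables. For $\kappa\in[0,\infty]$, let $\mathcal Q(\theta,\kappa)$ be the law of
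$$\frac N{\sqrt{I(\theta)+\kappa Z^2}},$$
understood as the point mass at $0$ if $\kappa=\infty$. A function is of *Baire class one* if it is a pointwise limit of continuous functions.

**Theorem 3.2.** *Suppose that, for some noise, $\sqrt n(\widehat\theta_n-\theta)$ converges in law for every $\theta\in(-1,1)$. Then the limits are $\mathcal Q(\theta,\kappa(\theta))$, where $\kappa:(-1,1)\to[0,\infty]$ is of Baire class one. Conversely, every such function $\kappa$ arises from a noise with $\beta_n^2=O(1/n)$.*

*Proof.* See Section 6.3. ∎

For example, with $\kappa(0)=\infty$ and $\kappa=0$ elsewhere, the MLE itself has the limit laws of Hodges' superefficient estimator.

Let $\mathcal H$ be the class of functions
$$h(\theta)=\int_{[0,\pi]}\frac{1-\theta^2}{1-2\theta\cos\omega+\theta^2}\,\nu(d\omega)=\sum_{l\in\mathbb Z}\theta^{|l|}\int\cos(l\omega)\,\nu(d\omega), \tag{3.1}$$
where $\nu$ is a finite nonnegative measure, of mass $h(0)$. By Herglotz's theorem, these are the restrictions to $(-1,1)$ of the nonnegative harmonic functions in the unit disc. Put $V_n(\theta)=n+k_n(\theta)$.

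**Theorem 3.3.** *(i) For every noise and every $\theta\in(-1,1)$, the optimal rate is $V_n(\theta)^{1/2}$ in the following sense. The sequence $V_n(\theta)^{1/2}(\widehat\theta_n-\theta)$ is tight. With $\delta_n=\frac14(1-|\theta|)V_n(\theta)^{-1/2}$, every estimator $\widetilde\theta_n$ satisfies, for every $n$,*
$$\max_{\theta'\in\{\theta,\ \theta+2\delta_n\}}\mathbb P_{\theta'}\big(|\widetilde\theta_n-\theta'|\ge\delta_n\big)\ge\frac14 .$$

*(ii) Let $\gamma:(-1,1)\to[1,\infty)$. There is a noise with $V_n(\theta)=n^{\gamma(\theta)+o(1)}$ for every $\theta$ if and only if $\gamma=\max(1,h)$ for some $h\in\mathcal H$.*

*(iii) For each $h\in\mathcal H$ there is a noise with $\beta_n^2=O(1/n)$ and $k_n(\theta)\sim C(\theta)n^{h(\theta)}$ for every $\theta$, where $0<C(\theta)<\infty$. Wherever $h(\theta)>1$, the sequence $n^{h(\theta)/2}(\widehat\theta_n-\theta)$ then converges to a Cauchy law.*

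*Proof.* See Section 6.4. ∎

Cauchy limits are classical for explosive autoregressions [15]; here the process is stable. The next example shows that $(H_2)$ does not prevent them. The idea of building a deterministic noise from a Pollaczek weight is Rosenblatt's [9].

**Proposition 3.2.** *Consider the noise with spectral density proportional to*
$$\sin\frac\omega2\cdot\frac{\exp\big(\frac{\omega-\pi}2\cot\frac\omega2\big)}{\cosh\big(\frac\pi2\cot\frac\omega2\big)},\qquad0<\omega<2\pi .$$
*Its covariances decay faster than any power, and $\beta_n=-n^{-1/2}+O(1/n)$. Moreover:*

- *$E_{\rm LAN}=E_{\rm QSL}=E_{\rm LIL}=(-1,0)$;*
- *for $\theta=0$, $\sqrt n\,\widehat\theta_n\Rightarrow N/\sqrt{1+2Z^2}$;*
- *for $0<\theta<1$, $n^{\frac{1+\theta}{2(1-\theta)}}(\widehat\theta_n-\theta)$ converges to a Cauchy law.*

*Proof.* See Section 6.5. ∎

**Remark 3.3.** This example is extremal. By (3.1), an exponent with $\gamma(0)=1$ satisfies $\gamma(\theta)\le(1+|\theta|)/(1-|\theta|)$, and the example attains this bound on $[0,1)$. It also shows that $(H_2)$ does not imply integrability of the logarithm of the spectral density, although the two conditions are identified in [13]. The LAN statement there should be read under the integrability condition.

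## 4. Conclusion.

The hypothesis $(H_3)$ can be weakened to $\beta_n^2=o(1/n)$. It cannot be weakened to $\beta_n^2=O(1/n)$, even for a smooth spectral density. For order one, the noises with $\beta_n^2=O(1/n)$ already produce every triple of validity sets, every family of $\sqrt n$ limit laws and every finite rate exponent that any noise can produce.

The noises in Theorems 3.1–3.3 are defined through their PACF, and we make no claim about the decay of their covariances. We leave open which cases remain possible under $(H_2)$, as well as the full classification for $p\ge2$.

## 5. Auxiliary results.

### 5.1. The likelihood under an arbitrary noise.

Let
$$R(z)=(z-A)^{-1}b=\sum_{j\ge0}A^jb\,z^{-j-1},\qquad W=\sum_{j\ge0}A^jb\,\xi_{-j-1}.$$
Thus $W$ corresponds to $R$. Let $u_k$ be the Gaussian vector corresponding to $\varphi_kR$. Since $Y_{j-1}$ corresponds to $(z^j-A^j)R(z)$,
$$x_k=u_k-\varphi_k(A)W. \tag{5.1}$$

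For $v\ne0$, $v^\top R$ is a nonzero rational function. As $\mu$ has infinite support, $W$ has a density. For $w\in\mathbb R^p$, let $G(w)$ be the unique linear combination of $Id_p,A,\dots,A^{p-1}$ such that $G(w)b=w$. It is linear in $w$ and $G(b)=Id_p$. Hence $\det G(w)$ is a nonzero polynomial, and $G=G(W)$ is a.s. invertible. Note that $\varphi_k(A)W=G\varphi_k(A)b$. Define
$$J_n=nI(\theta)+GK_nG^\top.$$

**Proposition 5.1.** *For every noise and every stable $\theta$:*

*(i) $J_n^{-1/2}\langle M\rangle_nJ_n^{-1/2}\to Id_p$ a.s.;*

*(ii) $(W,J_n^{-1/2}M_n)\Rightarrow(W,N)$, where $N\sim\mathcal N(0,Id_p)$ is independent of $W$.*

The proof uses the next lemma, which says that the error in the stationary part is at most logarithmic in the size of the transient. Put $\ell_m=1+\log(1/\sigma_m)$. By (2.3), $\log|\varphi_m^*|$ is harmonic in the unit disc and locally bounded below, uniformly in $m$. Its value at $0$ is $\ell_m-1$. For each $r<1$, Harnack's inequality therefore gives
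$$c\ell_m-C\le\log|\varphi_m^*(z)|\le C\ell_m\qquad(|z|\le r). \tag{5.2}$$

**Lemma 5.1.** *Let $n>p$ and $m=n-p$. Then $\lambda_{\min}(K_n)\ge ce^{c\ell_m}$. If $g$ is holomorphic near $\mathbb T$, with constant Laurent coefficient $\widehat g(0)$, then*
$$\sum_{k<n}\int g|\varphi_k|^2d\mu=n\widehat g(0)+O(\ell_m). \tag{5.3}$$

*Proof.* For $0\le j<p$, the polynomial $z^j\varphi_m^*$ has norm one and degree less than $n$. Expanding it in the $\varphi_k$ and using Cauchy–Schwarz gives $|v^\top\varphi_m^*(A)A^jb|^2\le v^\top K_nv$. The $A^jb$ form a basis, so $|\varphi_m^*(A)^\top v|^2\le Cv^\top K_nv$. Cauchy's formula on a circle of radius $r\in(\rho(A),1)$ and (5.2) give $\|\varphi_m^*(A)^{-1}\|\le Ce^{-c\ell_m}$. The first assertion follows.

For the second we use the trace comparison of Simon [12]. Let $\Pi_m$ be the orthogonal projection onto polynomials of degree less than $m$, and let $T=\Pi_mz\Pi_m$ act on this space. It is multiplication by $z$ modulo $\Phi_m$, so
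$$\log\Phi_m^*(z)=\log\det(1-zT)=-\sum_{j\ge1}\frac{z^j}j\operatorname{tr}T^j.$$
By (5.2), the real part is $O(\ell_m)$ on $|z|=r$. Hence $|\operatorname{tr}T^j|\le Cjr^{-j}\ell_m$.

The contractions $T^j$ and $\Pi_mz^j\Pi_m$ agree on polynomials of degree less than $m-j$, so their traces differ by at most $2j$. Therefore
$$\Big|\sum_{k<m}\int z^{\pm j}|\varphi_k|^2d\mu\Big|\le Cjr^{-j}\ell_m\qquad(j\ge1).$$
Sum against the Laurent coefficients of $g$, with $r$ close enough to $1$. The remaining $p$ values of $k$ contribute $O(1)$. ∎

*Proof of Proposition 5.1.* Write $\ell=\ell_{n-p}$. Whenever $G$ is invertible, Lemma 5.1 gives $\lambda_{\min}(J_n)\ge c(G)(n+e^{c\ell})$, so
$$\ell\,\|J_n^{-1/2}\|\to0. \tag{5.4}$$
Let $U$ and $F$ be the $n\times p$ matrices with rows $u_k^\top$ and $(\varphi_k(A)b)^\top$. Since $R$ is bounded on $\mathbb T$ and the $\varphi_k$ are orthonormal,
$$\|\operatorname{Cov}(Uv)\|\le C|v|^2. \tag{5.5}$$

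(i) By (5.1), $\langle M\rangle_n=(U-FG^\top)^\top(U-FG^\top)$, and $F^\top F=K_n$.

For fixed $v$, (5.5) shows that $|Uv|^2$ is a combination of $n$ independent $\chi_1^2$ variables with bounded weights. Its fourth central moment is $O(n^2)$. By Borel–Cantelli, $U^\top U-\mathbb EU^\top U=o(n)$ a.s. Applying (5.3) to the entries of $R(z)R(1/z)^\top$ gives $\mathbb EU^\top U=nI+O(\ell)$. By (5.4), both errors are negligible relative to $J_n$.

The rows of $K_n^{-1/2}F^\top$ are unit vectors. So the entries of $K_n^{-1/2}F^\top U$ are centered Gaussian variables of bounded variance, and are $o(\sqrt n)$ a.s. Uniformly in $v$, the cross term then satisfies
$$|v^\top GF^\top Uv|\le o(1)\,|K_n^{1/2}G^\top v|\,\sqrt n|v|\le o(1)\,v^\top J_nv .$$
This proves (i).

(ii) Fix $w$ with $G(w)$ invertible, and a unit vector $t$. It suffices to show that the conditional law of $t^\top J_n^{-1/2}M_n$ given $W=w$ tends to $\mathcal N(0,1)$.

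Evaluate $J_n$ at $w$ and define the deterministic vectors $v=J_n^{-1/2}t$ and $a=FG(w)^\top v$. Then
$$|a|^2+nv^\top Iv=1,\qquad \ell|v|\to0,$$
and each fixed coordinate $a_k=v^\top\varphi_k(A)w$ tends to $0$. Put $y=Uv$, $\varepsilon=(\varepsilon_k)_{k<n}$ and $T_n=(y-a)^\top\varepsilon$.

We first remove the conditioning. Write $\mathbb E[\varepsilon\mid W]=\Gamma W$ and $\mathbb E[y\mid W]=DW$. The required conditional law is the unconditional law of
$$\big(y-a+D(w-W)\big)^\top\big(\varepsilon+\Gamma(w-W)\big). \tag{5.6}$$
The rows of $\Gamma$ do not depend on $n$ and are square summable, by Bessel's inequality. Thus $\Gamma^\top a\to0$. Also $\|D\|\le C|v|$ by (5.5). It follows that $D^\top\varepsilon$, $\Gamma^\top y$ and $D^\top\Gamma$ tend to $0$ in $L^2$. So (5.6) equals $T_n+o_{\mathbb P}(1)$.

Let $g=v^\top R$. Both $g$ and $g^2$ have zero constant Laurent coefficient. By (5.3), $\mathbb ET_n=O(\ell|v|)\to0$. Wick's formula gives
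$$\operatorname{Var}T_n=|a|^2+\mathbb E|y|^2+\operatorname{tr}\big[(\Pi_ng\Pi_n)^2\big],$$
and $\mathbb E|y|^2=nv^\top Iv+o(1)$. By (5.1), $(1-\Pi_n)g\Pi_n$ has rank at most $p$. Hence the trace equals $\operatorname{tr}(\Pi_ng^2\Pi_n)+O(|v|^2)=O(\ell|v|^2)$. Thus $\operatorname{Var}T_n\to1$.

By (5.5), the quadratic part of $T_n$, written in independent standard normal variables, has operator norm $O(|v|)$. After diagonalization,
$$T_n-\mathbb ET_n=\sum_i\big(\lambda_i(\zeta_i^2-1)+b_i\zeta_i\big),\qquad\max_i|\lambda_i|\to0,\qquad\sum_i(2\lambda_i^2+b_i^2)\to1,$$
with independent standard normal $\zeta_i$. The logarithm of the characteristic function at $s$ is
$$\sum_i\Big(-\frac12\log(1-2\mathrm is\lambda_i)-\mathrm is\lambda_i-\frac{s^2b_i^2}{2(1-2\mathrm is\lambda_i)}\Big),$$
which tends to $-s^2/2$. ∎

For $p=1$, define
$$\kappa_n(\theta)=\frac{k_n(\theta)}n\,\mathbb E_\theta X_{n-1}^2 .$$
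This is a positive continuous function of $\theta$, determined by $\beta_1,\dots,\beta_{n-1}$. Moreover $\mathbb E_\theta X_{n-1}^2\to\mathbb EW^2>0$, locally uniformly in $\theta$. With $Z=W/\sqrt{\mathbb EW^2}$, Proposition 5.1 becomes
$$\langle M\rangle_n\sim n(I+\kappa_nZ^2)\ \text{ a.s.},\qquad\Big(Z,\sqrt{n(I+\kappa_nZ^2)}\,(\widehat\theta_n-\theta)\Big)\Rightarrow(Z,N). \tag{5.7}$$

### 5.2. Criteria for the almost sure laws.

The upper logarithmic density of $S\subset\mathbb N$ is the upper limit of $(\log n)^{-1}\sum_{k\in S,\,k\le n}1/k$. When the limit exists, it is called the logarithmic density.

**Lemma 5.2.** *Let $B$ be a standard Brownian motion, let $c>0$, and let $\tau_n$ be arbitrary positive random variables with $\liminf\tau_n/n\ge c$ a.s. Put $e_n=B(\tau_n)/\tau_n$. Then a.s.*
$$\limsup d_n|e_n|\le(\liminf\tau_n/n)^{-1/2}.$$
*Suppose also that $\tau_n/n\to c$ a.s. along a deterministic set $S$.*

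*(a) If $S$ has positive upper logarithmic density, then $\limsup(\pm d_ne_n)=c^{-1/2}$ a.s.*

*(b) If $S$ has logarithmic density one, then $(\log n)^{-1}\sum_{k\le n}e_k^2\to1/c$ a.s.*

*Proof.* The first bound is the Brownian LIL. By scaling, take $c=1$.

(a) By Strassen's theorem [14], the functions $t\mapsto B(nt)/\sqrt{n\log\log n}$ are a.s. equicontinuous on $[0,2]$. So we may replace $\tau_n$ by $n$ along $S$.

Fix $q>1$. The indices $j$ for which $S$ meets $[q^j,q^{j+1})$ have positive upper density. Hence $\sum1/j$ diverges over those of one parity. For these $j$, pick $n_j\in S\cap[q^j,q^{j+1})$. The events
$$B(n_j)-B(n_j/q)>(1-1/q)\sqrt{2n_j\log\log n_j}$$
are independent and have probabilities $j^{-(1-1/q)+o(1)}$, so infinitely many occur. Bounding $B(n_j/q)$ by the LIL gives $\limsup d_ne_n\ge1-q^{-1}-q^{-1/2}$. Let $q\to\infty$, and repeat for $-B$.

(b) Let $H(t)=t\sup_{s\ge t/2}(B(s)/s)^2$. For $0<\delta<1/2$, let $H_\delta^+(t)$ and $H_\delta^-(t)$ be the supremum and infimum of $t(B(s)/s)^2$ over $|s-t|\le\delta t$. As functions of $\log t$ these processes are stationary and ergodic, being functionals of the Ornstein–Uhlenbeck process $e^{-x/2}B(e^x)$. They are square integrable, by time inversion, and $\mathbb EH_\delta^\pm\to1$ as $\delta\to0$.

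For all large $k$ we have $e_k^2\le\int_k^{k+1}H(t)\,dt/t$. For large $k\in S$, $e_k^2$ lies between the corresponding integrals of $H_\delta^-$ and $H_\delta^+$. By Cauchy–Schwarz and the ergodic theorem for $H^2$, the integrals of $H$ with $k\notin S$, $k\le n$, add up to $o(\log n)$. Since $H_\delta^\pm\le H$, it remains to apply the ergodic theorem to $H_\delta^\pm$ and let $\delta\to0$. ∎

To apply the lemma, enlarge the probability space so that the $\varepsilon_k$ are the unit increments of a Brownian motion. Then $v^\top M_n$ is the value at time $n$ of a stochastic integral. For $v\ne0$ its bracket tends to infinity, by Proposition 5.1. The Dambis–Dubins–Schwarz theorem [8, Chapter V] provides a Brownian motion $B$ with
$$v^\top M_n=B(v^\top\langle M\rangle_nv). \tag{5.8}$$

**Lemma 5.3.** *Let $p=1$. For every noise and every $\theta$:*

*(a) $\limsup d_n|\widehat\theta_n-\theta|\le I^{-1/2}$ a.s. The LIL holds if $\kappa_n\to0$ along a set of positive upper logarithmic density. It fails if $\liminf\kappa_n>0$.*

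*(b) The QSL holds if and only if*
$$\frac1{\log n}\sum_{k\le n}\frac{\min(1,\kappa_k)}k\to0, \tag{5.9}$$
*that is, if and only if $\kappa_n\to0$ along a set of logarithmic density one.*

*Proof.* The two forms of (5.9) are equivalent by Markov's inequality and a diagonal argument. By (5.8), $\widehat\theta_n-\theta=B(\tau_n)/\tau_n$ with $\tau_n=\langle M\rangle_n$. So (5.7) and Lemma 5.2 give (a) and the sufficiency in (b).

For the necessity, let $D_k$ be the minimum of $k(\widehat\theta_k-\theta)^2$ and $k\sup_{s\ge kI/2}(B(s)/s)^2$. This sequence is bounded in $L^2$, and a.s. it equals $k(\widehat\theta_k-\theta)^2$ for all large $k$. Applying (5.7) along subsequences on which $\kappa_k$ converges in $[0,\infty]$, we get
$$\mathbb ED_k=\mathbb E(I+\kappa_kZ^2)^{-1}+o(1).$$
Under the QSL, the logarithmic averages of $D_k$ tend to $1/I$ a.s., hence in mean. The function $\kappa\mapsto1/I-\mathbb E(I+\kappa Z^2)^{-1}$ is concave, strictly increasing and zero at $0$. It is therefore at least $c\min(1,\kappa)$, and (5.9) follows. ∎

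### 5.3. Steering the Christoffel–Darboux kernel.

The next lemma is an elementary corrected Szegő asymptotic formula. For related formulas beyond the square summable case, see Denisov and Kupin [4].

**Lemma 5.4.** *If $\beta_n^2=O(1/n)$, then*
$$\log k_n(\theta)-\sum_{1\le i,j<n}\beta_i\beta_j\theta^{|i-j|}$$
*converges locally uniformly on $(-1,1)$ to a finite limit.*

*Proof.* All estimates are uniform in $|\theta|\le r<1$. By (2.1), $q_n=\Phi_n(\theta)/\Phi_n^*(\theta)$ satisfies
$$q_n=\frac{\theta q_{n-1}-\beta_n}{1-\beta_n\theta q_{n-1}}.$$
For $x,y\in(-1,1)$ one has $|x-y|/(1-xy)\le|x|+|y|$. So $|q_n|\le r|q_{n-1}|+|\beta_n|$, and $q_n=O(n^{-1/2})$. Then $q_n=\theta q_{n-1}-\beta_n+O(n^{-3/2})$, whence
$$q_n=-\sum_{i\le n}\theta^{n-i}\beta_i+O(n^{-3/2}).$$
Consequently,
$$\log\frac{\varphi_n^*(\theta)^2}{\varphi_{n-1}^*(\theta)^2}=2\log(1-\beta_n\theta q_{n-1})-\log(1-\beta_n^2)=\beta_n^2+2\beta_n\sum_{i<n}\theta^{n-i}\beta_i+O(n^{-2}).$$
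Sum over $n$, and use (2.2) in the form $k_{n+1}(\theta)=\varphi_n^*(\theta)^2(1-\theta^2q_n^2)/(1-\theta^2)$. ∎

We now construct the PACF. Put $t_j=\log(j^2)$ and $\Delta_j=t_{j+1}-t_j\le2/j$, and write $j(t)=j$ for $t_j\le t<t_{j+1}$. Fix $H>0$ and an integer $j_0\ge1$ with $j_0^2>2H$. Set $\beta_i=0$ for $i<j_0^2$. Then do the following for $j=j_0,j_0+1,\dots$ in turn.

1. Choose $h_j\in\mathcal H$ with $h_j(0)\le H$ from a fixed countable family. The choice may depend measurably on the coefficients already constructed. Let $\nu_j$ be its measure in (3.1).
2. Given the past, draw independently a frequency $\omega_j$ with law $\nu_j/h_j(0)$ and a phase $\psi_j$ uniform on $[0,2\pi]$. If $h_j=0$, take $\omega_j=0$.
3. On the block $j^2\le i<(j+1)^2$, set
$$\beta_i=\Big(\frac{2h_j(0)\Delta_j}{2j+1}\Big)^{1/2}\cos(i\omega_j+\psi_j).$$

On block $j$ we have $\beta_i^2\le2H/j^2<1$. Every outcome is therefore the PACF of a noise with $\beta_n^2=O(1/n)$. The randomness serves only to prove existence: in each application we fix one outcome for which the next lemma holds.

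**Lemma 5.5.** *For almost every outcome,*
$$\log k_n(\theta)-\int_{t_{j_0}}^{\log n}h_{j(t)}(\theta)\,dt$$
*converges locally uniformly on $(-1,1)$ to a finite limit.*

*Proof.* We study the double sum of Lemma 5.4 for $|\theta|\le r<1$. Within block $j$, both this sum and the integral vary by $O(1/j)$, so it suffices to treat square values of $n$. The pairs with one index in block $j$ and the other in an earlier block contribute $O(j^{-2})$ in absolute value, which is summable.

For $l\in\mathbb Z$, let $S_{j,l}$ be the sum of $\beta_i\beta_{i+l}$ over the $i$ such that $i$ and $i+l$ both lie in block $j$. Then $|S_{j,l}|\le4H/j$. Averaging over the phase and the frequency gives
$$\mathbb E[S_{j,l}\mid\text{past}]=\Delta_j\Big(1-\frac{|l|}{2j+1}\Big)_+\int\cos(l\omega)\,\nu_j(d\omega).$$
By (3.1),
$$\sum_l\theta^{|l|}\,\mathbb E[S_{j,l}\mid\text{past}]=\Delta_jh_j(\theta)+O(j^{-2}).$$

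It remains to treat the martingales $m_{k,l}=\sum_{j\le k}(S_{j,l}-\mathbb E[S_{j,l}\mid\text{past}])$. They are bounded in $L^2$, uniformly in $l$. So each converges a.s., and Doob's inequality gives
$$\sum_lr^{|l|}\sup_k|m_{k,l}|<\infty\quad\text{a.s.}$$
By dominated convergence, $\sum_l\theta^{|l|}m_{k,l}$ converges uniformly on $[-r,r]$. Take a sequence $r\uparrow1$. ∎

For a real polynomial $P(\theta)=\sum_lc_l\theta^l$, put $\|P\|_1=\sum_l|c_l|$. If $\|P\|_1\le1$, then $1+P\in\mathcal H$, with measure $\pi^{-1}(1+\sum_lc_l\cos l\omega)\,d\omega$. We may thus take $H=2$, $j_0=3$ and $h_j=1+P_j$ with $\|P_j\|_1\le1$. The constant $1$ cancels the factor $1/n$ in $\kappa_n$, and Lemma 5.5 shows that a.s.
$$\log\kappa_n(\theta)-\int_{t_3}^{\log n}P_{j(t)}(\theta)\,dt\quad\text{converges locally uniformly to a finite limit.} \tag{5.10}$$
So $\log\kappa_n$ can be moved in any polynomial direction, at unit speed in the time $\log n$.

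The last lemma is a form of the theorem of Hahn [5] and Sierpiński [10] on convergence sets; see also [6]. We include a proof.

**Lemma 5.6.** *(a) If $E\subset(-1,1)$ is $F_{\sigma\delta}$, there are continuous real functions $w_m$ on $(-1,1)$ with $E=\{\theta:w_m(\theta)\to-\infty\}$.*

*(b) If $E\subset(-1,1)$ is $G_\delta$, there are continuous real functions $g_m$ such that $g_m(\theta)\to-\infty$ for $\theta\in E$, and $(g_m(\theta))_m$ is bounded for each $\theta\notin E$.*

*Proof.* (a) Write $(-1,1)\setminus E=\bigcup_i\bigcap_kO_{ik}$, with $O_{ik}\subset(-1,1)$ open and decreasing in $k$. Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and supported in $[-1,2]$. For integers $l\ge0$ put
$$f_{ikl}(\theta)=2^{-i}\chi\Big(\frac1{\operatorname{dist}(\theta,\mathbb R\setminus O_{ik})}-l\Big)$$
on $O_{ik}$, and $f_{ikl}=0$ elsewhere. These functions are continuous. Enumerate them as $(f_m)_{m\ge1}$.

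If $\theta\in E$, then for each $i$ only finitely many $f_{ikl}(\theta)$ are nonzero, so $f_m(\theta)\to0$. If $\theta\in\bigcap_kO_{ik}$, then $f_m(\theta)=2^{-i}$ infinitely often. Take $w_m=\log(f_m+1/m)$.

(b) Write $E=\bigcap_kO_k$ with $O_k\subset(-1,1)$ open and decreasing. Take $g_m(\theta)=-\sum_{k\le m}\min\{1,m\operatorname{dist}(\theta,\mathbb R\setminus O_k)\}$. ∎

## 6. Proofs of the main results.

### 6.1. Proof of Proposition 3.1.

Suppose $K_n/n\to0$. Proposition 5.1 gives $\langle M\rangle_n/n\to I$ a.s. and $M_n/\sqrt n\Rightarrow\mathcal N(0,I)$. LAN follows from (2.4). By (5.8) and Lemma 5.2 with $S=\mathbb N$, for each $v$, a.s.,
$$\limsup d_n\frac{v^\top M_n}n=(v^\top Iv)^{1/2},\qquad\frac1{\log n}\sum_{k\le n}\Big(\frac{v^\top M_k}k\Big)^2\to v^\top Iv .$$
Since $\widehat\theta_n-\theta=(I^{-1}+o(1))M_n/n$ a.s., we obtain the LIL and, by polarization, the QSL.

Conversely, assume LAN. Adding the expansions at $u$ and $-u$ gives $\Psi_n^\top\langle M\rangle_n\Psi_n\to J$ in probability. By Proposition 5.1(i),
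$$n\Psi_n^\top I\Psi_n+\Psi_n^\top G(W)K_nG(W)^\top\Psi_n\to J\quad\text{in probability}.$$
Each entry is a constant plus a quadratic form in $W$. These polynomials form a finite-dimensional space and $W$ has a density, so convergence in probability is equivalent to convergence of the coefficients. Thus $n\Psi_n^\top I\Psi_n\to J$, and the quadratic part tends to zero at every $w$. At $w=b$ this gives $\Psi_n^\top K_n\Psi_n\to0$. The inverses of $\sqrt n\Psi_n$ are bounded, so $K_n/n\to0$.

Finally, for $\rho(A)<r<1$, Cauchy's formula, (2.3) and (5.2) give
$$\operatorname{tr}K_n\le C\sup_{|z|=r}k_n(z)\le C\sigma_{n-1}^{-C}.$$
This is $o(n)$ when $\sigma_n=n^{-o(1)}$. ∎

### 6.2. Proof of Theorem 3.1.

Clearly 2 implies 1.

*1 implies 3.* By Proposition 3.1, $E_{\rm LAN}=\{\theta:\kappa_n(\theta)\to0\}$. Lemma 5.3 then gives the two inclusions. By (5.9), both $E_{\rm LAN}$ and $E_{\rm QSL}$ have the form
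$$\{f_n\to0\}=\bigcap_i\bigcup_m\bigcap_{n\ge m}\{|f_n|\le1/i\}$$
with $f_n$ continuous. So they are $F_{\sigma\delta}$.

Realize all the processes (1.1) with the same noise variables. Then $\eta_n(\theta)=d_nI(\theta)^{1/2}(\widehat\theta_n-\theta)$ is a.s. continuous in $\theta$. For $m\ge3$, the events
$$\Omega_m(\theta)=\Big\{\sup_{n\ge m}\eta_n(\theta)>1-\tfrac1m,\quad\inf_{n\ge m}\eta_n(\theta)<-1+\tfrac1m\Big\}$$
decrease to $\{\limsup\eta_n\ge1,\ \liminf\eta_n\le-1\}$. By Lemma 5.3(a), $\limsup|\eta_n|\le1$ a.s. Hence
$$E_{\rm LIL}=\bigcap_{m\ge3}\big\{\theta:\mathbb P(\Omega_m(\theta))>1-\tfrac1m\big\}.$$
Each set on the right is open, by Fatou's lemma. So $E_{\rm LIL}$ is $G_\delta$.

*3 implies 2.* Apply Lemma 5.6(a) to $E_1$ and $E_2$ to obtain $w_m^{(1)}$ and $w_m^{(2)}$. Apply Lemma 5.6(b) to $E_3$ to obtain $g_m$. By Weierstrass' theorem, there are polynomials such that, for $|\theta|\le1-1/m$,
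$$|Q_m-g_m|\le1,\qquad|Q_m'-\max(g_m,w_m^{(2)})|\le1,\qquad|Q_m''-\max(g_m,w_m^{(1)})|\le1 .$$

We define a path of polynomials $(\Lambda_t)_{t\ge0}$ in successive rounds. In round $m$, the path:

1. rests at $Q_m$;
2. travels to $Q_m'$ and rests there;
3. travels to $Q_m''$ and, without resting, on to $Q_{m+1}$.

Each trip follows a straight segment at unit speed for $\|\cdot\|_1$. The trip durations are therefore known before the rests are chosen. Give each rest in round $m$ the length
$$m\,\big(1+\text{time already elapsed}+\text{total travel time of round }m\big).$$
Then the set of travel times has density zero, and the union of any infinite family of rests has upper density one. The same statements hold, in logarithmic density, for the corresponding sets of integers $n$ under $t=\log n$.

Use the construction of Section 5.3 with $P_j=(\Lambda_{t_{j+1}}-\Lambda_{t_j})/\Delta_j$, which satisfies $\|P_j\|_1\le1$. By (5.10), we obtain one noise with $\beta_n^2=O(1/n)$ such that, for every $\theta$,
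$$\log\kappa_n(\theta)=\Lambda_{\log n}(\theta)+O(1).$$
Since $t\mapsto\Lambda_t(\theta)$ is $1$-Lipschitz, the times $\log n$ capture the value at each vertex up to $o(1)$. We now check the three properties.

*LAN.* If $\theta\in E_1$, then $\theta$ lies in all three sets. All vertex values tend to $-\infty$, so $\kappa_n(\theta)\to0$. If $\theta\notin E_1$, then $Q_m''(\theta)$ is bounded below along a subsequence, so $\kappa_n(\theta)\not\to0$. Thus $E_{\rm LAN}=E_1$.

*QSL.* If $\theta\in E_2$, then $Q_m(\theta)$ and $Q_m'(\theta)$ tend to $-\infty$. So $\kappa_n(\theta)\to0$ along the rests, which have logarithmic density one. If $\theta\notin E_2$, then $Q_m'(\theta)$ is bounded below along a subsequence. So $\kappa_n(\theta)$ is bounded away from zero on an infinite family of rests, and (5.9) fails. Thus $E_{\rm QSL}=E_2$.

*LIL.* If $\theta\in E_3$, then $\kappa_n(\theta)\to0$ along the rests at the $Q_m$, which have upper logarithmic density one. If $\theta\notin E_3$, all vertex values are bounded below, so $\liminf\kappa_n(\theta)>0$. By Lemma 5.3(a), $E_{\rm LIL}=E_3$. ∎

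### 6.3. Proof of Theorem 3.2.

By (5.7), $\sqrt n(\widehat\theta_n-\theta)\Rightarrow\mathcal Q(\theta,\kappa)$ along any subsequence on which $\kappa_n(\theta)\to\kappa\in[0,\infty]$. The variance of $\mathcal Q(\theta,\kappa)$ is strictly decreasing in $\kappa$. So convergence in law is equivalent to convergence of $\kappa_n(\theta)$ in $[0,\infty]$. Since the $\kappa_n$ are continuous, this proves the first assertion.

Conversely, let $\kappa$ be of Baire class one. By truncation, there are continuous real functions $w_m$ with $e^{w_m}\to\kappa$ pointwise. The limit in (5.10) is not known in advance, so we choose the $P_j$ adaptively.

Start with $j_1=3$. At the beginning of block $j_m$, the function $\kappa_{j_m^2}$ is already determined. Let $Q_m$ be the first polynomial, in a fixed enumeration of those with rational coefficients, such that
$$|\log\kappa_{j_m^2}(\theta)+Q_m(\theta)-w_m(\theta)|<1/m\qquad(|\theta|\le1-1/m).$$
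Let $j_{m+1}$ be the first index greater than $j_m$ with $t_{j_{m+1}}-t_{j_m}\ge\|Q_m\|_1$. For $j_m\le j<j_{m+1}$, take
$$P_j=\frac{Q_m}{t_{j_{m+1}}-t_{j_m}}.$$
These choices are allowed in Lemma 5.5. Fix an outcome satisfying (5.10), and fix $\theta$. Uniformly for $j_m^2\le n\le j_{m+1}^2$, as $m\to\infty$,
$$\log\kappa_n(\theta)=(1-s)\log\kappa_{j_m^2}(\theta)+s\,w_m(\theta)+o(1),\qquad s=\frac{\log n-t_{j_m}}{t_{j_{m+1}}-t_{j_m}}\in[0,1].$$
Taking $s=1$ gives $\log\kappa_{j_{m+1}^2}(\theta)=w_m(\theta)+o(1)$. So $\log\kappa_n(\theta)$ is within $o(1)$ of a convex combination of $w_{m-1}(\theta)$ and $w_m(\theta)$. Hence $\kappa_n(\theta)\to\kappa(\theta)$. ∎

### 6.4. Proof of Theorem 3.3.

(i) Here $J_n=nI+W^2k_n(\theta)\ge\min(1,W^2)V_n$, so tightness follows from Proposition 5.1.

For the lower bound we use Le Cam's two-point argument. Since $|R|\le(1-|\theta|)^{-1}$ on $\mathbb T$, (5.1) gives $\mathbb E_\theta\langle M\rangle_n\le2(1-|\theta|)^{-2}V_n$. By (2.4), the Kullback–Leibler divergence between the laws of the sample at $\theta$ and at $\theta+2\delta_n$ is
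$$2\delta_n^2\,\mathbb E_\theta\langle M\rangle_n\le1/4 .$$
By Pinsker's inequality, their total variation distance is less than $1/2$. The two events $\{|\widetilde\theta_n-\theta'|<\delta_n\}$ are disjoint, so the two error probabilities add up to at least $1/2$.

(iii) Apply Lemma 5.5 with $h_j=h$ for all $j$. This gives $k_n(\theta)\sim C(\theta)n^{h(\theta)}$. If $h(\theta)>1$, then by (5.7) the sequence $n^{h(\theta)/2}(\widehat\theta_n-\theta)$ converges in law to a positive multiple of $N/|Z|$, which is a Cauchy variable.

(ii) Sufficiency follows from (iii). For necessity, consider the harmonic functions
$$f_n(z)=\frac{\log|\varphi_{n-1}^*(z)|^2}{\log n}.$$
The values $f_n(0)=\log k_n(0)/\log n$ are bounded, because $\gamma(0)<\infty$. By (5.2), $(f_n)$ is locally bounded in the disc. So a subsequence converges to a harmonic function $h$. By (2.3), $h\ge0$ and $\log k_n(\theta)/\log n\to h(\theta)$ along this subsequence. Hence $\gamma=\max(1,h)$. ∎

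### 6.5. Proof of Proposition 3.2.

The density is invariant under $\omega\mapsto2\pi-\omega$ and smooth on $(0,2\pi)$. All its derivatives tend to zero at the endpoints. It is thus $C^\infty$ on the circle, which gives the decay of the covariances.

The Pollaczek polynomials of type 2 with parameters $\lambda=a=1/2$, $b=0$ are defined by
$$\mathsf P_0=1,\qquad\mathsf P_1=2x,\qquad\mathsf P_{n+1}=2x\mathsf P_n-\frac n{n+1}\mathsf P_{n-1}.$$
They are orthogonal on $(-1,1)$ for the weight $e^{(2t-\pi)\tau}/\cosh(\pi\tau)$, where $x=\cos t$ and $\tau=\frac12\cot t$ [7, §18.35]. After normalization, this weight is the image of our spectral measure under $x=\cos(\omega/2)$. The recurrence gives $\|\mathsf P_n\|^2_{L^2(\mu)}=1/(n+1)$.

We relate $\mathsf P_n$ to the PACF by the transformation of Delsarte and Genin [3]. Let $z=e^{i\omega}$. The polynomial $z\Phi_{n-1}+\Phi_{n-1}^*$ is monic, self-reciprocal and orthogonal to $z,\dots,z^{n-1}$. Hence
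$$z^{-n/2}(z\Phi_{n-1}+\Phi_{n-1}^*)$$
is a monic polynomial of degree $n$ in $2x$, with the parity of $n$, and it is orthogonal to $x^{n-2},x^{n-4},\dots$. The weight is even, so this polynomial is $\mathsf P_n$. By (2.1), the inner product of $z\Phi_{n-1}$ and $\Phi_{n-1}^*$ is $\beta_n\sigma_{n-1}^2$. Computing norms gives
$$2\sigma_{n-1}^2(1+\beta_n)=\frac1{n+1}. \tag{6.1}$$

Put $g_0=1$, $g_n=-\beta_n$ and $e_n=(n+1)^{-1/2}$. By (6.1), $(1+g_{n-1})(1-g_n)=1-e_n^2$, that is,
$$g_n-e_n=\frac{(1-e_n)(g_{n-1}-e_n)}{1+g_{n-1}}.$$
We claim that $0\le g_n-e_n\le1/(n+1)$. This holds for $n=0$. If it holds for $n-1$, then, since $0\le e_{n-1}-e_n\le e_n/n$,
$$0\le g_n-e_n\le\frac{(1-e_n)(1+e_n)}n=\frac1{n+1}.$$
So $\beta_n=-n^{-1/2}+O(1/n)$, and
$$\beta_n^2+2\beta_n\sum_{i<n}\theta^{n-i}\beta_i=\frac1n\,\frac{1+\theta}{1-\theta}+O(n^{-3/2}).$$

Lemma 5.4 now yields $k_n(\theta)\sim C(\theta)n^{(1+\theta)/(1-\theta)}$. At $\theta=0$, (6.1) gives $k_n(0)=\sigma_{n-1}^{-2}\sim2n$. Thus $\kappa_n(\theta)$ tends to $0$, $2$ or $\infty$ according as $\theta$ is negative, zero or positive. All the assertions follow from Proposition 3.1, Lemma 5.3 and (5.7). ∎

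## References

[1] N. M. Babayan and M. S. Ginovyan. Asymptotic behavior of the prediction error for stationary sequences. arXiv:2210.06603, 2022.

[2] A. Brouste, C. Cai and M. Kleptsyna. Asymptotic properties of the MLE for the autoregressive process coefficients under stationary Gaussian noise. *Math. Methods Statist.*, 23:103–115, 2014.

[3] P. Delsarte and Y. Genin. The split Levinson algorithm. *IEEE Trans. Acoust. Speech Signal Process.*, 34:470–478, 1986.

[4] S. Denisov and S. Kupin. Asymptotics of the orthogonal polynomials for the Szegő class with a polynomial weight. *J. Approx. Theory*, 139:8–28, 2006.

[5] H. Hahn. Über die Menge der Konvergenzpunkte einer Funktionenfolge. *Arch. Math. Phys.*, 28:34–45, 1919.

[6] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[7] *NIST Digital Library of Mathematical Functions*. https://dlmf.nist.gov/18.35.

[8] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

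[9] M. Rosenblatt. Some purely deterministic processes. *J. Math. Mech.*, 6:801–810, 1957.

[10] W. Sierpiński. Sur l'ensemble des points de convergence d'une suite de fonctions continues. *Fund. Math.*, 2:41–49, 1921.

[11] B. Simon. *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.

[12] B. Simon. Weak convergence of CD kernels and applications. *Duke Math. J.*, 146:305–330, 2009.

[13] M. Soltane. Asymptotic efficiency in the autoregressive process driven by a stationary Gaussian noise. arXiv:1810.08805, 2018.

[14] V. Strassen. An invariance principle for the law of the iterated logarithm. *Z. Wahrsch. Verw. Gebiete*, 3:211–226, 1964.

[15] J. S. White. The limiting distribution of the serial correlation coefficient in the explosive case. *Ann. Math. Statist.*, 29:1188–1197, 1958.
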